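# The Cost of Estimating the Expected Return in Mean-Volatility Actor-Critic: A Tight Bound for Trajectory-Based Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-volatility actor-critic methods centre the rewards at an estimate of the current policy's expected return. Eldowa et al. (2022) compute this estimate afresh at every iteration and, up to the critic's approximation error, reach squared gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples. They suggest reusing data or earlier estimates to reduce the cost. We prove that every estimator that depends only on the sampled states, actions and rewards needs $\Omega(\epsilon^{-2})$ samples in the worst case, even when the critic and the policy gradient are exact and free. The bound applies to gradient ascent with bounded step-sizes, run for up to $\exp(\Omega(1/\epsilon))$ iterations, and the hard instances have one state, three actions and four policy parameters. For a risk-aversion parameter $\lambda\ge1$, the optimal cost in this model is $\Theta(\lambda^4\epsilon^{-2})$. The restriction on the estimator is essential: one that also reads the policy updates and the risk-neutral gradient needs only $\tilde{\mathcal O}(\epsilon^{-1})$ samples when gradients are exact.

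## 1 INTRODUCTION

Risk-averse reinforcement learning is attractive in practice when it can reuse risk-neutral algorithms. The mean-volatility objective (Bisi et al., 2020), which penalizes the variance of the per-step reward, allows this. Its gradient is an ordinary policy gradient for the reward $R-\lambda(R-J)^2$, where $J$ is the expected return of the current policy. The only new ingredient is an estimate of the scalar $J$.

Eldowa et al. (2022) analysed the resulting mean-volatility actor-critic (MVAC) and recovered the $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ sample complexity of its risk-neutral counterpart (Xu et al., 2020b). Their algorithm spends a separate batch on $J$ at every iteration. In their Appendix C, they propose three ways to lighten this burden: sharing the batch with the critic, using the previous iteration's estimate, and averaging incrementally with a well-chosen step-size schedule.

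The risk-neutral rate can, however, be improved to $\mathcal O(\epsilon^{-3/2})$ by better gradient estimation (Xu et al., 2020a; Paczolay et al., 2026). If gradients become cheap, does the estimation of $J$ become the bottleneck? Can any schedule, or any other use of the past trajectories, prevent this?

We give three results. (i) If the estimate of $J$ is a function of the sampled trajectories alone, gradient ascent with bounded step-sizes needs $\Omega(\epsilon^{-2})$ samples or exponentially many iterations. This holds with exact gradients, and also with gradient errors of norm at most $\sqrt\epsilon$ that do not depend on unvisited parts of the policy class. (ii) For $\lambda\ge1$, the bound is tight in both $\epsilon$ and $\lambda$. (iii) A linear correction of the estimate, using the policy update and an accurate risk-neutral gradient, breaks the barrier. In particular, (i) concerns a class of algorithms and is not a minimax bound over all learners.

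## 2 RELATED WORKS

The closest work is that of Eldowa et al. (2022), whose assumptions and stationarity criterion we adopt. Other variance-penalized methods also plug a sample-based estimate of the mean into a policy update (Tamar et al., 2012; Xie et al., 2018; Zhang et al., 2021). These works prove convergence results and no lower bounds.

We state all rates for a *squared* gradient norm of $\epsilon$. Lower bounds of order $\epsilon^{-2}$ are known for stochastic gradient descent (Drori and Shamir, 2020) and for general stochastic first-order methods (Arjevani et al., 2023). Paczolay et al. (2026) transfer the latter to a policy optimization model that hides states and actions and allows rewards to depend on the parameter. All these bounds come from noise in the gradient, and they say nothing about sample cost once that noise is removed. Ours holds without gradient noise, in fixed dimension, and in an ordinary MDP with observed actions.

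Mean-volatility optimization is also a stochastic compositional problem, with $J$ as an inner function. That literature tracks the inner value by moving averages (Wang et al., 2017), which attain $\mathcal O(\epsilon^{-2})$ (Ghadimi et al., 2020). The linear correction in Section 4.2 comes from Ruszczyński (2021) and Balasubramanian et al. (2022), and we use it only to locate the boundary of our lower bound. We know of no earlier lower bound for arbitrary trackers of the inner value that are coupled to exact gradient ascent.

Our construction uses the ratchet effect, in which an oscillating force produces directed motion in a periodic potential (Reimann, 2002). We view the estimator as a controller with limited information, as in data-rate theorems (Tatikonda and Mitter, 2004). The statistical step is Le Cam's two-point method (Tsybakov, 2008).

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

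Consider an MDP with discount factor $\gamma$, initial distribution $\mu_0$, and policies $\pi_\theta$, $\theta\in\mathbb R^d$. Let $d_\theta$ be the normalized discounted state-action distribution. For $\lambda>0$, the expected return and the mean-volatility are

$$J(\theta):=\mathbb E_{d_\theta}[R],\qquad \eta(\theta):=J(\theta)-\lambda\,\mathbb E_{d_\theta}\big[(R-J(\theta))^2\big].$$

We call $\theta$ *$\epsilon$-stationary* if $\|\nabla\eta(\theta)\|^2\le\epsilon$. Centring the rewards at a number $y$ gives the risk-neutral objective

$$f(\theta,y):=\mathbb E_{d_\theta}\big[R-\lambda(R-y)^2\big]=\eta(\theta)-\lambda\,(J(\theta)-y)^2. \tag{1}$$

With an exact critic and an infinite actor batch, MVAC moves along $\nabla_\theta f(\theta_t,\hat J_t)$, where $\hat J_t$ is its estimate of $J(\theta_t)$. This is true for both the direct and the factored critic of Eldowa et al. (2022).

### 3.2 The Estimator and the Actor

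We study algorithms that repeat the following steps for $t=0,\dots,T-1$.

1. The *estimator* samples any number of transitions with $\pi_{\theta_t}$, possibly none. It may restart from $\mu_0$ at will, and it decides adaptively when to stop.
2. The estimator chooses $\hat J_t\in[-1,1]$ and a step-size $\alpha_t\in[0,1/\lambda]$.
3. The *actor* chooses a direction $v_t$ and sets $\theta_{t+1}=\theta_t+\alpha_tv_t$.

Only the transitions of step 1 are counted. Any further samples used privately by the actor or its critic are free.

**Definition 1.** *An estimator is* trajectory-based *if its decisions are functions of the iteration number, its internal randomness, and the states, actions and rewards that it has sampled so far, labelled by iteration.*

Such an estimator may know the MDP and has unlimited memory and computation. Its output need not even approximate $J$. Fresh, stale and incrementally averaged Monte-Carlo estimates are all included, under any data-dependent schedule. The definition excludes reading the iterates, the likelihood ratios, or the actor's private computations.

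**Definition 2.** *An actor is* $\zeta$-accurate *if $\|v_t-\nabla_\theta f(\theta_t,\hat J_t)\|\le\zeta$ always holds. It is* local *if $v_t$ is a function of its internal randomness, the history of the run, and the values of $\pi_\theta$ and $\nabla\pi_\theta$ on the convex hull of $\theta_0,\dots,\theta_t$.*

The *exact* actor, $v_t=\nabla_\theta f(\theta_t,\hat J_t)$, is local. So are mini-batch actors and variance-reduced actors that use importance weights between iterates.

### 3.3 General Assumptions

We use Assumptions 1 and 3 of Eldowa et al. (2022), with rewards normalized.

**Assumption 1.** *We have $|R|\le1$. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $C_\psi$ and is $L_\psi$-Lipschitz in $\theta$. The map $\theta\mapsto\pi_\theta(\cdot|s)$ is $C_\pi$-Lipschitz in total variation.*

**Assumption 2.** *Under the transition kernel and its versions with restarts, the state chain is uniformly ergodic, with constants independent of $\theta$.*

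Under these assumptions, Lemmas 6 and 8 of that paper show that $J$, $\nabla J$ and $\nabla\eta$ are Lipschitz, with respective constants $L_J=\mathcal O(1)$, $L_0=\mathcal O(1)$ and $L_\eta=\mathcal O(1+\lambda)$. Here and below, $\mathcal O(\cdot)$ hides $\gamma$ and the constants in the assumptions. We may take $L_\eta\ge\lambda$, so the MVAC step-size $1/(8L_\eta)$ is allowed in step 2.

## 4 MAIN RESULTS

We first present the lower bound and then two upper bounds. The proofs are in Appendix A.

### 4.1 Lower Bound for Trajectory-Based Estimators

Let $\Lambda:=\min\{\lambda,\lambda^3\}$. Let $\mathcal M$ be the MDP with one state, actions $\{-1,0,1\}$, reward $R(a)=a$, and any discount factor. It satisfies Assumption 2, and a single constant feature represents all its value functions exactly.

Let $N_\epsilon$ be the number of transitions that the estimator samples before the first $\epsilon$-stationary point among $\theta_0,\dots,\theta_T$ is produced. Set $N_\epsilon=\infty$ if there is no such point.

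**Theorem 1** (Lower Bound)**.** *There is an absolute constant $c>0$ such that, for all $\lambda>0$ and $0<\epsilon\le c\Lambda^2$, there is a family of four-parameter policy classes on $\mathcal M$ with the following properties. Each class satisfies Assumption 1 with $C_\psi=L_\psi=C_\pi=1$. For every $T$, every trajectory-based estimator, and every local actor that is $\sqrt\epsilon$-accurate on the family, there is a class in the family on which the run from $\theta_0=0$ satisfies*

$$\mathbb P\left(N_\epsilon\le \frac{c\Lambda^4}{\epsilon^2}\right)\le T\exp\left(-\frac{c\Lambda^2}{\epsilon}\right). \tag{2}$$

The theorem covers any rule for selecting the output $\theta_{\hat T}$ among the iterates. Suppose that $T\le\frac14\exp(c\Lambda^2/\epsilon)$ and $\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le\epsilon/2$. By Markov's inequality, $N_\epsilon$ is finite with probability at least $1/2$. By (2), the estimator then samples at least $c\Lambda^4/(4\epsilon^2)$ transitions in expectation.

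If the actor is accurate throughout the run only with probability $1-\beta$, we add $\beta$ to the right side of (2). This follows by replacing each inaccurate direction with the exact one. For example, on $\mathcal M$ the direction of MVAC with a bounded critic is an average of independent bounded vectors with mean $\nabla_\theta f$. For fixed $\lambda$, Hoeffding's inequality shows that actor batches of order $\epsilon^{-1}\log(T/\beta)$ suffice.

The difficulty persists when the estimator knows the policy class.

**Corollary 1.1.** *For $\lambda$ and $\epsilon$ as in Theorem 1, there is a single five-parameter policy class on $\mathcal M$, with the same regularity constants, for which the following holds. For every $T$ and every trajectory-based estimator, there is an initial parameter, not revealed to the estimator, from which the run with the exact actor satisfies (2).*

To prove these results, it is not enough to show that $J(\theta_t)$ is hard to track. By (1), the actor pulls $J(\theta_t)$ towards $\hat J_t$. An estimator can therefore steer the policy without measuring it, for instance by oscillating its output. The instance must make every such strategy lose objective value, while offering no stationary point along the way.

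Our instance does this with a sequence of cells. To cross a cell, $J$ must make an excursion of order $\sqrt\epsilon$ in a hidden direction, and crossing it raises $\eta$ by order $\epsilon$. Two further parameters act as counters. When $\hat J_t$ tries the wrong direction, the actor itself advances a counter, which costs the gain of ten cells. Guessing therefore has negative drift. A stationary point is of order $1/\epsilon$ cells away, and learning the direction in one cell takes order $1/\epsilon$ samples.

### 4.2 Upper Bounds

A *rollout* starts from $\mu_0$, stops after each step with probability $1-\gamma$, and returns its last reward. This is an unbiased estimate of $J$ in $[-1,1]$, and it costs $1/(1-\gamma)$ transitions in expectation.

The *fresh* estimator averages $L$ new rollouts at every iteration. It is trajectory-based.

The *corrected* estimator is not trajectory-based. It also receives $\Delta_t:=\theta_{t+1}-\theta_t$ and a vector $v^J_t$ with $\|v_t^J-\nabla J(\theta_t)\|\le\zeta$. The factored critic is a natural source for $v_t^J$, since it learns the risk-neutral value function. The estimator starts from an average of $L$ rollouts and $E_0=0$, and updates

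$$\hat J_{t+1}=\mathrm{clip}_{[-1,1]}\big(\hat J_t+\langle v^J_t,\Delta_t\rangle\big),\qquad E_{t+1}=E_t+\zeta\|\Delta_t\|+\tfrac{L_0}{2}\|\Delta_t\|^2 .$$

Whenever $E_{t+1}$ exceeds $r:=\sqrt\epsilon/(16\lambda L_J)$, it replaces $\hat J_{t+1}$ by an average of $L$ new rollouts and resets $E_{t+1}$ to zero.

**Theorem 2** (Upper Bounds)**.** *Suppose that Assumptions 1 and 2 hold, $0<\epsilon\le\lambda^2$, and the actor is $(\sqrt\epsilon/4)$-accurate. Use a constant step-size $0<\alpha\le1/(2L_\eta)$, let $T=\lceil 8(2+\lambda)/(\alpha\epsilon)\rceil$, and write $\Gamma:=\frac1T\sum_{t<T}\|\nabla\eta(\theta_t)\|^2$.*

*(i) The fresh estimator with $L=\lceil64\lambda^2L_J^2/\epsilon\rceil$ gives $\mathbb E[\Gamma]\le\epsilon/2$. For $\lambda\ge1$ and $\alpha=1/(2L_\eta)$, it samples $\mathcal O(\lambda^4\epsilon^{-2})$ transitions in expectation.*

*(ii) Fix $\lambda$, let $\beta\in(0,1)$, and take $L=\lceil2r^{-2}\log(2T/\beta)\rceil$. With probability at least $1-\beta$, the corrected estimator gives $\Gamma\le\epsilon/2$, and its number of rollouts is*

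$$\mathcal O\Big(\big(\epsilon^{-1}+\alpha\,\epsilon^{-3/2}+\zeta\,\epsilon^{-2}\big)\log(2T/\beta)\Big).$$

Part (i) matches Theorem 1 for $\lambda\ge1$. The budget that Eldowa et al. (2022, Corollary 4.1) assign to $J$ is therefore optimal in this model, up to a logarithm. Part (ii) gives $\tilde{\mathcal O}(\epsilon^{-3/2})$ with the usual step-size and $\zeta=\mathcal O(\sqrt\epsilon)$. With exact gradients and $\alpha$ of order $\sqrt\epsilon$, it gives $\tilde{\mathcal O}(\epsilon^{-1})$. Thus the same exact actor needs quadratically fewer samples once the estimator may follow its movement.

## 5 CONCLUSIONS

When a gradient ascent actor is local and accurate, and the expected return is estimated from trajectories alone, this single scalar costs order $\epsilon^{-2}$ samples in the worst case, short of exponentially many iterations. Stale estimates, incremental averages and step-size schedules cannot change the exponent. Telling the estimator how the policy moved can.

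The lower bound does not cover noisy small-batch actors, momentum, preconditioning or trust-region updates. We also do not claim that its dependence on $\lambda<1$ is sharp. The hard policy classes depend on $\epsilon$ and $\lambda$, and it would be interesting to know whether the same barrier arises for log-linear policies.

## A Proofs of the Main Results

### A.1 The Hard Instances

We make no attempt to optimize constants. Let $C_0\ge200$ be a large absolute constant, and set

$$\lambda_0=\min\{1,\lambda\},\qquad \delta=\frac{40000\,C_0\sqrt\epsilon}{\Lambda},\qquad n=\delta^{-2},\qquad X=\frac1{100\delta},\qquad K=\frac{200}{\lambda_0}.$$

Note that $\Lambda=\lambda\lambda_0^2$. We take $c=(40000C_0)^{-4}/5000$, so that $\epsilon\le c\Lambda^2$ implies $\delta\le10^{-5}$.

Call $w$ *near-integer* if its distance from $\mathbb Z$ is at most $1/400$. Fix smooth functions on $\mathbb R$ with the following properties.

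- A bump $p$ with values in $[0,20]$ and support in $[1,39]$, such that $|p'|\le1$ and $p(z)=z-2$ on $[13,17]$.
- An odd function $\sigma$ with $0\le\sigma'\le1$, $|\sigma|\le31$, and $\sigma(x)=x$ on $[-30,30]$.
- A 2-periodic function $q$ with values in $[0,1]$ and $|q'|\le1$, such that $q'(w)=(-1)^{\lfloor w\rfloor}$ unless $w$ is near-integer. A mollification of the distance to $2\mathbb Z$ will do.
- A 1-periodic function $\kappa$ with $|\kappa|\le1$ and $-1\le\kappa'\le120$, such that $\kappa'=120$ at near-integer points. It exists because these points have density $1/200<1/121$.
- A function $\Psi$ with $0\le\Psi'\le200$, such that $\Psi(\ell)=\ell$ on $[0,n]$, $\Psi'\ge1$ on $[-2,n]$, $\Psi'=200$ on $[-2,-1]$, and $\Psi'=0$ outside $[-3,n+1]$. We choose it with $|\Psi''|$ bounded independently of $n$.

The family is indexed by sequences $\mathbf b=(b_0,b_1,\dots)$ of signs $\pm1$. We use the rescaled parameter $u=(x,z,w^+,w^-):=\theta/(C_0\delta)$. The interval $[40j,40j+40)$ of values of $z$ is *cell $j$*, and $w^\pm$ are the *counters*. Define

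$$g(z)=\sum_{j\ge0}b_j\,p(z-40j),\qquad e=\sigma(x)-g(z),\qquad \ell=\frac z{400}-w^+-w^-,$$

$$H(u)=\Psi(\ell)-\frac{e^2}2+\sum_{\iota=\pm1}\Big[(\iota e-5)\,q(w^\iota)+\kappa(w^\iota)\Big],\qquad D(x)=K\,(|x|-29)_+^2 .$$

We call $\ell$ the *level*. We have $|e|\le51$, $|H-\Psi(\ell)|\le1500$ and $|\Psi|\le n+600$. With $F:=e-q(w^+)+q(w^-)$, which satisfies $|F-e|\le1$, the derivatives of $H$ are

$$\begin{aligned}
\partial_xH&=-\sigma'(x)F,\\
\partial_zH&=\Psi'(\ell)/400+g'(z)F,\\
\partial_{w^\iota}H&=-\Psi'(\ell)+(\iota e-5)\,q'(w^\iota)+\kappa'(w^\iota).
\end{aligned} \tag{3}$$

Let $\tilde x=\sigma(3000\delta x)/(3000\delta)$, which equals $x$ when $|x|\le X$. The policy class is

$$\pi_\theta(\pm1)=\frac{M\pm J}2,\qquad \pi_\theta(0)=1-M,$$

$$J=\lambda_0\delta\tilde x,\qquad M=\frac12+\frac J\lambda+J^2-\lambda_0^2\delta^2\Big(\frac{H(u)}{60}-D(\tilde x)\Big). \tag{4}$$

The reward has mean $J$ and second moment $M$, so $\eta=J-\lambda(M-J^2)$. Hence, for $|x|\le X$,

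$$J=\lambda_0\delta x,\qquad \eta=\Lambda\delta^2G(u)-\frac\lambda2,\qquad\text{where } G:=\frac H{60}-D(x). \tag{5}$$

### A.2 Auxiliary Lemmas

**Lemma 1.** *Every action has probability at least $1/5$. If $C_0$ is large enough, Assumption 1 holds with $C_\psi=L_\psi=C_\pi=1$.*

*Proof.* Since $|\delta\tilde x|\le31/3000$, both $|J|$ and $|J|/\lambda$ are at most $0.011$. Also $\delta^2|H|/60\le0.02$ and

$$\lambda_0^2\delta^2D(\tilde x)=200\lambda_0(|\delta\tilde x|-29\delta)_+^2\le0.022 .$$

Thus $|M-1/2|\le0.06$, which gives the first claim.

The first and second derivatives of $H$ are bounded by absolute constants. Therefore, as a function of $\delta u$, each term in (4) has a gradient that is bounded and Lipschitz with absolute constants. By the first claim, so does $\log\pi_\theta(a)$. Passing from $\delta u$ to $\theta=C_0\delta u$ divides these constants by at least $C_0$. □

**Lemma 2.** *If $|x|\le X$ and $-2\le\ell\le n$, then $\theta$ is not $\epsilon$-stationary.*

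*Proof.* By (5), $\nabla_\theta\eta=(\Lambda\delta/C_0)\nabla G=40000\sqrt\epsilon\,\nabla G$. If $|x|\le29$, then (3) gives

$$\partial_zG+g'(z)\,\partial_xG=\frac{\Psi'(\ell)}{24000}\ge\frac1{24000}.$$

As $|g'|\le1$, we get $\|\nabla G\|\ge1/(24000\sqrt2)>1/40000$.

If $x>29$, then $F\ge8$ and $\partial_xG=-\sigma'(x)F/60-D'(x)$. This is at most $-8/60$ for $x\le30$, and at most $-2K$ for $x>30$. The case $x<-29$ is symmetric. □

We now write the update in the coordinates $u$. Put

$$h_t=\frac{\alpha_t\Lambda}{60C_0^2},\qquad y_t=\frac{\hat J_t}{\lambda_0\delta},\qquad W(x)=x^2+D(x).$$

We call $(h_t,y_t)$ the *control*. By (1) and (5), $f(\theta,\hat J_t)=\Lambda\delta^2[G-(x-y_t)^2]-\lambda/2$ when $|x|\le X$. In this region, the update is

$$u_{t+1}=u_t+h_t\Big(\nabla H(u_t)-60\big(W'(x_t)-2y_t\big)(1,0,0,0)+\xi_t\Big), \tag{6}$$

where $\xi_t$ is the actor's error multiplied by $60C_0/(\Lambda\delta)$. For a $\sqrt\epsilon$-accurate actor, $\|\xi_t\|\le60/40000<1/400$. Since $\alpha_t\le1/\lambda$ and $C_0\ge200$, we also have $h_t\le10^{-6}$ and $60h_t(2+2K)\le1$.

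Let $t^*$ be the first time at which $\ell_t>n$. From now on, we stop the run at $\min\{t^*,T\}$.

**Lemma 3.** *For any controls and any errors with $\|\xi_t\|\le1/400$, the stopped run from $u_0=0$ has the following properties.*

*(i) $|x_t|\le X$.*

*(ii) Each of $z$, $w^+$, $w^-$ and $\ell$ changes by less than $1/400$ per step, and $\ell_t\ge-2$.*

*(iii) The cell index $\lfloor z_t/40\rfloor$ never decreases.*

*(iv) If $\ell_t\in[0,n]$, then $\lfloor w^\iota_{t+1}\rfloor\ge\lfloor w^\iota_t\rfloor$ and*

$$w^\iota_{t+1}-w^\iota_t\ge h_t\Big((-1)^{\lfloor w_t^\iota\rfloor}(\iota e_t-5)-3\Big).$$

*(v) Suppose that two runs, with possibly different signs and errors, have the same value of $x$ at some time and use the same controls afterwards. Then their values of $x$ stay within distance $1$.*

*Proof.* The slopes of $W'$ lie in $[2,2+2K]$. Hence the map $x\mapsto x-60h_tW'(x)$ is nondecreasing and $(1-120h_t)$-Lipschitz. The contribution of $\partial_xH$ and $\xi_t$ to the update of $x$ is at most $53h_t$ in absolute value.

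(i) We have $W'(X)\ge2K(X-29)\ge3/(\lambda_0\delta)\ge2|y_t|+1$. So $|x_t|\le X$ implies $x_{t+1}\le X-60h_t+53h_t\le X$. The lower bound is symmetric.

(ii) By (3), each of the last three coordinates moves by at most $260h_t$, which gives the step bounds. If $\ell_t\in[-2,-1]$, each counter changes by at most $h_t(-200+56+120+1)=-23h_t$, while $z$ decreases by at most $53h_t$. The level therefore cannot decrease from this interval, and it cannot jump over it.

(iii) On $[40j,40j+1]$ we have $g'=0$, so the increment of $z$ is at least $h_t(\Psi'(\ell_t)-1)/400\ge0$. By (ii), $z$ cannot jump over this interval.

(iv) Here $\Psi'(\ell_t)=1$. If $w_t^\iota$ is not near-integer, the inequality follows from (3) and $\kappa'\ge-1$, and the integer part is unchanged by (ii). If it is near-integer, the increment is at least $h_t(-1-56+120-1)=62h_t$, which gives both claims.

(v) The distance $d_t$ between the two values satisfies $d_{t+1}\le(1-120h_t)d_t+106h_t$. So $d_t\le1$ implies $d_{t+1}\le1$. □

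### A.3 Analysing a Single Cell

Let $\tau_j$ be the first time at which the stopped run has $z_t\ge40j$, with $\tau_j=\infty$ if there is none. We say that cell $j$ is *crossed freely* if $\tau_{j+1}<\infty$ and, throughout $[\tau_j,\tau_{j+1}]$,

$$\ell_t\in[0,n]\quad\text{and}\quad\lfloor w_t^\iota\rfloor=\lfloor w_{\tau_j}^\iota\rfloor\ \text{ for }\iota=\pm1. \tag{7}$$

The next proposition is the core of the argument: no sequence of controls works for both values of the hidden sign.

**Proposition 1.** *Consider two runs with opposite values of $b_j$ that enter cell $j$ at the same time and point, and then use the same controls. They cannot both cross cell $j$ freely.*

*Proof.* Suppose that both do. Let $b$ be the value of $b_j$ in a run that leaves the cell last. Quantities of the other run, whose sign is $-b$, carry a bar.

In the unbarred run, let $t_2$ be the first time with $z_t\ge40j+16$. Let $t_1$ be the last earlier time with $z_t\le40j+14$, and put $I=[t_1,t_2)$. For $t\in I$ we have $z_t-40j\in[13,16]$, so $g'(z_t)=b$ and $p(z_t-40j)\ge11$. By (3) and (6), $z_{t+1}-z_t\le h_t(be_t+2)$. Define $\bar I$ in the same way for the barred run. Summing the increments gives

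$$\sum_{t\in I}h_t(be_t+2)\ge2,\qquad \sum_{t\in\bar I}h_t(-b\bar e_t+2)\ge2. \tag{8}$$

By the choice of $b$, both $I$ and $\bar I$ lie in the unbarred interval $[\tau_j,\tau_{j+1})$.

Consider the counter $w^{-b}$ of the unbarred run. Its integer part is constant on $[\tau_j,\tau_{j+1}]$.

If this integer is odd, Lemma 3(iv) bounds each increment below by $h_t(be_t+2)$. By (8), the counter grows by at least $2$ over $I$, a contradiction.

If it is even, each increment is at least $h_t(-be_t-8)$. For $t\in\bar I$, the unbarred run is in cell $j$, and Lemma 3(v) gives

$$\begin{aligned}
-be_t&=-b\sigma(x_t)+p(z_t-40j)\ \ge\ -b\sigma(\bar x_t)-1\\
&=-b\bar e_t+p(\bar z_t-40j)-1\ \ge\ -b\bar e_t+10 .
\end{aligned}$$

Each increment on $\bar I$ is thus at least $h_t(-b\bar e_t+2)$. By (8), the counter grows by at least $2$ over $\bar I$, again a contradiction. □

Now let the signs be independent and uniform, and fix the internal randomness of the estimator and the actor. Let $\mathcal F_j$ be generated by $b_0,\dots,b_{j-1}$ and the history until $\theta_{\tau_j}$ is produced, or until the run stops if $\tau_j=\infty$.

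Put $m=\lfloor n/1080\rfloor$. Call cell $j$ *cheap* if it is crossed freely and the estimator samples at most $m$ transitions in iterations $\tau_j,\dots,\tau_{j+1}-1$. This event belongs to $\mathcal F_{j+1}$.

**Proposition 2.** *For every $j$, $\ \mathbb P(\text{cell }j\text{ is cheap}\mid\mathcal F_j)\le3/4$.*

*Proof.* We may assume that $\tau_j<\infty$. The iterates up to time $\tau_j$ lie in the open half-space $z<40j+1$, where the policy does not depend on $b_j,b_{j+1},\dots$. Since the actor is local, $b_j$ is uniform given $\mathcal F_j$. For the same reason, the later signs have no effect up to time $\tau_{j+1}$.

Condition on $\mathcal F_j$, and supply a string $\omega\in\{-1,0,1\}^m$ as the next $m$ sampled actions. The estimator is trajectory-based, so $\omega$ determines its controls until it asks for a further sample. Likewise, $\omega_1,\dots,\omega_{i-1}$ determine whether and when it requests $\omega_i$. None of this depends on $b_j$.

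For each value $b$ of $b_j$, the actor turns $\omega$ into a path $u^{(b)}_t$. Let $\mathcal E_b$ be the set of strings for which this path makes cell $j$ cheap. By Proposition 1, $\mathcal E_{+1}$ and $\mathcal E_{-1}$ are disjoint.

Call a path *alive* at time $t$ if it has not left cell $j$ and has satisfied (7) on $[\tau_j,t]$. Suppose that both paths are alive. Their values of $x$ then differ by at most $1$, their values of $D$ by at most $2KX=4/(\lambda_0\delta)$, and their levels by at most $2.1$. Their values of $H$ consequently differ by at most $3003$. By (4), their values of $J$ differ by at most $\delta$, and their values of $M$ by at most

$$\delta+0.022\,\delta+51\delta^2+4\delta\le6\delta .$$

By Lemma 1, the $\chi^2$-divergence between their action distributions is at most $3\cdot5\cdot(6\delta)^2=540\delta^2$. The same bound holds for the KL-divergence.

Define a law $Q_b$ on strings, one symbol at a time:

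- If path $b$ is alive when $\omega_i$ is requested, draw $\omega_i$ from its current policy.
- If only the other path is alive, draw $\omega_i$ from that path's policy.
- If neither is alive, or $\omega_i$ is never requested, draw it uniformly.

Membership in $\mathcal E_b$ is decided by the symbols requested while path $b$ is alive, and these have their true conditional laws. Hence $\mathbb P(\text{cell }j\text{ is cheap}\mid\mathcal F_j,\,b_j=b)=Q_b(\mathcal E_b)$.

The conditional laws under $Q_{+1}$ and $Q_{-1}$ differ only when both paths are alive. The chain rule gives $\mathrm{KL}(Q_{+1}\|Q_{-1})\le540\delta^2m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since the two sets are disjoint,

$$\tfrac12\big(Q_{+1}(\mathcal E_{+1})+Q_{-1}(\mathcal E_{-1})\big)\le\tfrac12\big(1+\tfrac12\big)=\tfrac34 . \qquad\square$$

### A.4 Proof of the Lower Bound

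*Proof of Theorem 1.* Let $S_j=\frac1{10}-\mathbf 1\{\text{cell }j\text{ is not cheap}\}$. By Proposition 2,

$$\mathbb E[\exp(S_j)\mid\mathcal F_j]\le\exp(0.1)\big(\tfrac34+\tfrac14\exp(-1)\big)<1 .$$

The maximal inequality for nonnegative supermartingales then gives, for each fixed $i\ge0$,

$$\mathbb P\Big(\sup_k\sum_{i<j<k}S_j\ge\frac n2\Big)\le\exp(-n/2). \tag{9}$$

Suppose that $N_\epsilon\le n^2/5000$. By Lemmas 2 and 3, no iterate before $t^*$ is $\epsilon$-stationary. Thus $t^*\le T$, and at most $n^2/5000$ transitions are sampled before time $t^*$.

Let $t_2=t^*-1$, and let $t_1$ be the earliest time such that $\ell_t\in[0,n]$ throughout $[t_1,t_2]$. Since $\ell_0=0$, Lemma 3(ii) gives $\ell_{t_2}-\ell_{t_1}\ge n-1$. Let $i$ and $k$ be the cell indices at times $t_1$ and $t_2$. Then $0\le i<T$, and each cell $j$ with $i<j<k$ is entered and left within $[t_1,t_2]$.

Let $U$ be the number of these cells that are not crossed freely. By Lemma 3(iv), $\lfloor w^+\rfloor+\lfloor w^-\rfloor$ never decreases on $[t_1,t_2]$, and it increases during each of those $U$ cells. So $w^++w^-$ grows by at least $U-2$, and

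$$n-1\le\ell_{t_2}-\ell_{t_1}\le\frac{k-i+1}{10}-U+2 .$$

Since $m+1\ge n/1080$, at most $1080n/5000\le n/4$ of the cells between $i$ and $k$ use more than $m$ transitions. Therefore

$$\sum_{i<j<k}S_j\ \ge\ \frac{k-i-1}{10}-U-\frac n4\ \ge\ \frac{3n}4-3.2\ \ge\ \frac n2 .$$

A union bound of (9) over $0\le i<T$ yields

$$\mathbb P\big(N_\epsilon\le n^2/5000\big)\le T\exp(-n/2). \tag{10}$$

This remains true after averaging over the internal randomness. As it holds on average over $\mathbf b$, it holds for some fixed $\mathbf b$. Finally, $n^2/5000=c\Lambda^4/\epsilon^2$ and $n/2\ge c\Lambda^2/\epsilon$. □

*Proof of Corollary 1.1.* For an integer $i\ge0$, let $\mathbf b^{(i)}$ be its sequence of binary digits, least significant first, written as signs. Let $g_i$ be the corresponding function $g$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$.

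Add a fifth coordinate $\rho$ to $u$, and replace $g(z)$ by $\sum_{i\ge0}\phi(\rho-i)g_i(z)$. This function is bounded by $20$, and its first and second derivatives are bounded by absolute constants. Lemma 1 therefore still holds if $C_0$ was chosen large enough.

At $\rho=i$, all derivatives in $\rho$ vanish. The exact actor started from $u_0=(0,0,0,0,i)$ thus performs the four-parameter run for $\mathbf b^{(i)}$, with the same gradient norms. Draw $i$ uniformly from $\{0,\dots,2^T-1\}$. The first $T$ signs are then independent and uniform, and no later cell is reached in $T$ steps. So (10) holds on average over $i$, and hence for some $i$. □

### A.5 Proof of the Upper Bounds

*Proof of Theorem 2.* Put $\varepsilon_t=\|v_t-\nabla\eta(\theta_t)\|$. By (1) and the accuracy of the actor,

$$\varepsilon_t\le\sqrt\epsilon/4+2\lambda L_J\,|\hat J_t-J(\theta_t)| . \tag{11}$$

Smoothness and $\alpha\le1/(2L_\eta)$ give

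$$\eta(\theta_{t+1})-\eta(\theta_t)\ge\alpha\langle\nabla\eta(\theta_t),v_t\rangle-\frac\alpha4\|v_t\|^2=\frac\alpha2\Big(\|\nabla\eta(\theta_t)\|^2+\frac12\|v_t\|^2-\varepsilon_t^2\Big).$$

Since $\eta$ takes values in $[-1-\lambda,1]$, summing over $t$ and using the value of $T$ yields

$$\Gamma+\frac1{2T}\sum_{t<T}\|v_t\|^2\le\frac\epsilon4+\frac1T\sum_{t<T}\varepsilon_t^2 . \tag{12}$$

(i) The fresh estimate has mean squared error at most $1/L$. By (11), $\mathbb E[\varepsilon_t^2]\le\epsilon/8+8\lambda^2L_J^2/L\le\epsilon/4$, and (12) gives $\mathbb E[\Gamma]\le\epsilon/2$. For $\lambda\ge1$ and $\alpha=1/(2L_\eta)$, both $T$ and $L$ are $\mathcal O(\lambda^2/\epsilon)$. The expected number of transitions is $TL/(1-\gamma)$.

(ii) By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every average of rollouts is within $r$ of its mean. We work on this event. Between two such averages,

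$$\big|J(\theta_{t+1})-J(\theta_t)-\langle v_t^J,\Delta_t\rangle\big|\le\zeta\|\Delta_t\|+\tfrac{L_0}2\|\Delta_t\|^2,$$

and clipping cannot increase the error. Hence $|\hat J_t-J(\theta_t)|\le r+E_t\le2r$ for all $t<T$. By (11), $\varepsilon_t\le\sqrt\epsilon/2$. Then (12) gives $\Gamma\le\epsilon/2$ and $\sum_{t<T}\|v_t\|^2\le T\epsilon$.

By the Cauchy-Schwarz inequality, the increments of $E_t$ sum to at most

$$\zeta\alpha T\sqrt\epsilon+\tfrac{L_0}2\alpha^2T\epsilon=\mathcal O\big(\zeta/\sqrt\epsilon+\alpha\big).$$

Each reset uses up more than $r$ of this sum. The estimator therefore takes $\mathcal O(1+\zeta/\epsilon+\alpha/\sqrt\epsilon)$ averages, each of $L=\mathcal O(\epsilon^{-1}\log(2T/\beta))$ rollouts. □
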